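\documentclass[11pt,leqno]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,latexsym,theorem}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\operatorname{\mathbb{P}}}
\newcommand{\bA}{{\boldsymbol{A}}}
\newcommand{\bG}{{\boldsymbol{G}}}
\newcommand{\bI}{{\boldsymbol{I}}}
\newcommand{\bL}{{\boldsymbol{L}}}
\newcommand{\bM}{{\boldsymbol{M}}}
\newcommand{\bS}{{\boldsymbol{S}}}
\newcommand{\bSigma}{{\boldsymbol{\Sigma}}}
\newcommand{\bGamma}{{\boldsymbol{\Gamma}}}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\cV}{{\mathcal V}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\htheta}{\widehat{\theta}}
\newcommand{\tW}{\widetilde{W}}
\newcommand{\tN}{\widetilde{N}}
\newcommand{\distr}{\stackrel{\mathcal L}{\longrightarrow}}
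\newcommand{\proofend}{\hfill\mbox{$\Box$}\medskip}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\numberwithin{equation}{section}

\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Pro}[Lem]{Proposition.}
\newtheorem{Cor}[Lem]{Corollary.}

\begin{document}

\begin{center}
 {\bfseries\Large Optimal strong approximation of the least squares estimator\\[1mm]
  for the subcritical Heston model}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We approximate the error process of the least squares estimator for the subcritical Heston model
almost surely by a Wiener process. The best possible rate is $(\log T)^2$. We compute the best
possible constant in every direction, and construct one Wiener process attaining all these constants.
\end{abstract}

\section{Introduction}

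Asymptotic normality describes an estimator at one large time. When data keep arriving, one also wants
to know how the whole trajectory of estimates behaves. We study this question for the model of
Heston \cite{Hes},
\begin{equation}\label{SDE}
 \begin{cases}
  \dd Y_t=(a-bY_t)\,\dd t+\sigma_1\sqrt{Y_t}\,\dd W_t,\\
  \dd X_t=(\alpha-\beta Y_t)\,\dd t+\sigma_2\sqrt{Y_t}\,\dd\tW_t,
 \end{cases}\qquad t\geq0.
\end{equation}
Here $W$ and $B$ are independent standard Wiener processes, $\tW:=\varrho W+\sqrt{1-\varrho^2}B$,
and $a,\sigma_1,\sigma_2>0$, $\alpha,\beta\in\RR$, $\varrho\in(-1,1)$. Throughout the paper the model
is subcritical, that is, $b>0$, and $(Y_0,X_0)$ is independent of $(W,B)$ with $\PP(Y_0>0)=1$. We need
neither moments of the initial value nor the Feller condition $2a\geq\sigma_1^2$.

Let $\htheta_T=(\widehat a_T,\widehat b_T,\widehat\alpha_T,\widehat\beta_T)^\top$ be the least squares
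estimator (LSE) of $\theta=(a,b,\alpha,\beta)^\top$ computed from a continuous record on $[0,T]$.
Overbeck and Ryd\'en \cite{OveRyd} treated its first two coordinates for a stationary
Cox--Ingersoll--Ross (CIR) process $Y$. Barczy, Nyul and Pap \cite[Theorems 4.1 and 4.2]{BNP} proved
that $\htheta_T\to\theta$ almost surely and that
\begin{equation}\label{CLT}
 \sqrt T(\htheta_T-\theta)\distr\mathcal N_4(0,\bSigma),\qquad
 \bSigma:=\frac1{\sigma_1^2}\,\bS\otimes
 \begin{bmatrix}\frac{a(2a+\sigma_1^2)}b&2a+\sigma_1^2\\ 2a+\sigma_1^2&\frac{2b(a+\sigma_1^2)}a\end{bmatrix},
\end{equation}
where $\bS$ is the covariance matrix of $(\sigma_1W_1,\sigma_2\tW_1)$. They also gave a version with
random scaling. Limit laws for LSEs in larger classes of affine diffusions were obtained by Bolyog and
Pap \cite{BolPap} and by Ben Alaya, Dahbi and Fathallah \cite{BDF}, and a weighted LSE was studied by
du Roy de Chaumaray \cite{Roy}. Recently Poberezhets and Ralchenko \cite{PobRal} proved convergence of
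all moments for moment estimators of $(a,b)$ which, in the CIR case, have the same limit law as the LSE.
We are not aware of a pathwise Gaussian approximation for any of these estimators.

In this note we replace \eqref{CLT} by an almost sure statement in which neither the rate nor the
constant can be lowered. We construct a Wiener process $\cW$ with covariance matrix $\bSigma$ such
that, almost surely,
\begin{equation}\label{main}
 \limsup_{T\to\infty}\frac{\bigl|u^\top\bigl(T(\htheta_T-\theta)-\cW_T\bigr)\bigr|}{(\log T)^2}=c(u)
 \qquad\text{for all } u\in\RR^4,
\end{equation}
and we show that no Wiener process gives a smaller value for any $u$. The function $c$ is given in
\eqref{c}. For the estimators of $a$, $b$, $\alpha$ and $\beta$ its values are
\begin{equation}\label{four}
 \frac{3\sigma_1^2}{8b},\qquad\frac{3\sigma_1^2}{8a},\qquad
 \frac{\sigma_1\sigma_2}{8b\,g(|\varrho|)},\qquad\frac{\sigma_1\sigma_2}{8a\,g(|\varrho|)},
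\end{equation}
respectively, where
\begin{equation}\label{g}
 g(r):=\int_0^{1/(1+r)}\sqrt{(1-rw)^2-w^2}\,\dd w
 =\begin{cases}\dfrac{\arccos r-r\sqrt{1-r^2}}{2(1-r^2)^{3/2}},&r\in[0,1),\\[2mm] 1/3,&r=1.\end{cases}
\end{equation}
Both theorems of \cite{BNP} follow from \eqref{main}. So do the exact almost sure rate of consistency
and a version of \eqref{CLT} that is uniform over all later times.

Section \ref{Prel} collects notation and the known results that we use. In Section \ref{Cycles} we cut
the trajectory into independent cycles and find the logarithmic tail asymptotics of the contribution of
one cycle to the error. These tails are of the form $\exp(-\kappa\sqrt x)$ and come from a single high
excursion of $Y$. This mechanism was described for powers of the Ornstein--Uhlenbeck process by
Nickelsen and Touchette \cite{NicTou}, and proved for such time averages by Bazhba et al.\ \cite{BBLZ}
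and Ferr\'e \cite{Fer}. We need a version for the maximum of a stochastic integral whose driving noise
is only correlated with that of $Y$, and we prove it directly.

Section \ref{Coupling} contains the coupling, which does not depend on the Heston model. Combining
regeneration with the approximation of Koml\'os, Major and Tusn\'ady \cite{KMT} is an established
method, see Merlev\`ede and Rio \cite{MerRio}, Bashtova and Shashkin \cite{BasSha}, and Pengel and
Bierkens \cite{PenBie}. The rate $O(\log T)$ of \cite{MerRio,BasSha} requires exponential moments,
which our cycles do not have. For independent summands with tails like ours the order $(\log n)^2$ is
classical (Einmahl \cite{Ein}, Zaitsev \cite{Zai06}), and powers of $\log n$ are known for some
dependent sequences (Cuny, Dedecker and Merlev\`ede \cite{CDM}). These results do not identify the best
constant. To reach it, we let the Wiener process make half of each large jump slowly in advance, and
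the other half slowly afterwards. That this can be done at a negligible cost is shown by moment
matching and Lindeberg's replacement method. The underlying principle, that smooth and nearly Gaussian
summands admit better couplings, appears in G\"otze and Zaitsev \cite{GotZai}.

In Section \ref{Main} we prove the main result, Theorem \ref{Thm_main}, and its corollaries. The lower
bounds compare increments over short intervals, an idea going back to B\'artfai \cite{Bar}. In
Section \ref{Num} we evaluate the constants in an example.

\section{Preliminaries}\label{Prel}

We write $\NN$ and $\ZZ_+$ for the positive and the non-negative integers, $\|\cdot\|$ for the
Euclidean norm, and $\bI_d$ for the unit matrix. Wiener processes are centered and vanish at time $0$.
Their covariance matrix, which may be singular, is that of their value at time $1$. A random vector
$\xi$ \emph{has an exponential moment} if $\EE(\ee^{\gamma\|\xi\|})<\infty$ for some $\gamma>0$. In this
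case copies $\xi_k$ of $\xi$ satisfy $\xi_k=O(\log k)$ almost surely. The letter $C$ denotes constants
that may change from line to line.

We enlarge the probability space by independent uniform random variables whenever needed. By the
transfer theorem (Kallenberg \cite[Theorem 6.10]{Kal}), any coupling of a given random element with a
second one can then be realized so that the second is a function of the first and of a new uniform
variable. The approximating Wiener processes are not required to be adapted to the filtration of
\eqref{SDE}.

Two standard facts will be used repeatedly. If $M$ is a continuous local martingale with $M_0=0$, then
\begin{equation}\label{expineq}
 \PP\bigl(|M_t|\geq x\text{ and }\langle M\rangle_t\leq y\text{ for some }t\bigr)\leq2\ee^{-x^2/(2y)},
 \qquad x,y>0.
\end{equation}
If $Z$ is a Wiener process, then, by the Borel--Cantelli lemma,
\begin{equation}\label{modulus}
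 \sup_{s,t\geq0}\frac{\|Z_t-Z_s\|}{\sqrt{(1+|t-s|)\log(2+s+t)}}<\infty\qquad\text{almost surely.}
\end{equation}

\begin{Thm}{\bf (see \cite[Theorem 2.4]{BNP})}\label{Erg}
Let $Y_\infty$ be Gamma distributed with shape $2a/\sigma_1^2$ and rate $2b/\sigma_1^2$. If $f$ is Borel
and $\EE|f(Y_\infty)|<\infty$, then $T^{-1}\int_0^Tf(Y_s)\,\dd s\to\EE(f(Y_\infty))$ almost surely.
\end{Thm}

\begin{Thm}{\bf (Zaitsev \cite{Zai98})}\label{Zaitsev}
Let $\Lambda,\vartheta\geq1$. Let $(S_k)$ be a random walk in $\RR^d$ with centered steps whose covariance
matrix has its eigenvalues in $[1/\Lambda,\Lambda]$, and suppose that
$\EE(\|S_1\|^3\ee^{\|S_1\|/\vartheta})\leq\vartheta$.

{\rm(i)} For each $n\geq2$ there is a Wiener process $Z$ with the covariance matrix of $S_1$ such that
$\PP(\max_{k\leq n}\|S_k-Z_k\|>C\vartheta\log n)\leq1/n$, where $C$ depends only on $d$ and $\Lambda$.

{\rm(ii)} There is a Wiener process $Z$ with the covariance matrix of $S_1$ such that
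$S_k-Z_k=O(\log k)$ almost surely.
\end{Thm}

These are Corollaries 1 and 2 in the survey \cite{Zai02}. Indeed, the hypothesis gives
$\EE\|S_1\|^j\leq(j-3)!\,\vartheta^{j-2}$ for $j\geq3$. So the standardized step lies in the Bernstein class
$\mathcal B_d(\Lambda^{3/2}\vartheta)$, which is contained in $\mathcal A_d(C\Lambda^{3/2}\vartheta)$ by
\cite[Section 3]{Zai02}.

\begin{Thm}{\bf (Bashtova and Shashkin \cite[Theorem 1]{BasSha})}\label{BS}
Let $S$ be a continuous real process with $S_0=0$, and let $0=\tau_0<\tau_1<\cdots$ be random times such
that the cycles $\bigl(\tau_k-\tau_{k-1},(S_{\tau_{k-1}+t}-S_{\tau_{k-1}})_{t\leq\tau_k-\tau_{k-1}}\bigr)$
are i.i.d. If $\tau_1$ and $\max_{t\leq\tau_1}|S_t|$ have exponential moments and $\EE(S_{\tau_1})=0$,
then there is a Wiener process $Z$ with variance $\EE(S_{\tau_1}^2)/\EE(\tau_1)$ such that
$S_t-Z_t=O(\log t)$ almost surely.
\end{Thm}

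Next we recall the estimator. Put
\[
 m:=\EE(Y_\infty)=\frac ab,\qquad V:=\operatorname{Var}(Y_\infty)=\frac{a\sigma_1^2}{2b^2},\qquad
 E_{j,T}:=\int_0^TY_s^j\,\dd s,
\]
\[
 \bG_T:=\begin{bmatrix}T&-E_{1,T}\\-E_{1,T}&E_{2,T}\end{bmatrix},\qquad
 \bG:=\begin{bmatrix}1&-m\\-m&m^2+V\end{bmatrix}.
\]
By \cite[Section 3]{BNP}, the matrix $\bG_T$ is almost surely invertible, and the LSE
\[
 \htheta_T:=(\bI_2\otimes\bG_T^{-1})\int_0^T
 \begin{bmatrix}\dd Y_s\\ \dd X_s\end{bmatrix}\otimes\begin{bmatrix}1\\-Y_s\end{bmatrix}
\]
satisfies
\begin{equation}\label{error}
 \htheta_T-\theta=(\bI_2\otimes\bG_T^{-1})\bM_T,\qquad
 \bM_T:=\int_0^T\begin{bmatrix}\sigma_1\,\dd W_s\\ \sigma_2\,\dd\tW_s\end{bmatrix}\otimes
 \begin{bmatrix}Y_s^{1/2}\\-Y_s^{3/2}\end{bmatrix}.
\end{equation}
Let $\bL_t:=(\bI_2\otimes\bG^{-1})\bM_t$. Theorem \ref{Erg} gives $\langle\bL\rangle_t/t\to\bSigma$
almost surely, and $\bSigma$ is positive definite; the computation is in the proof of
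\cite[Theorem 4.2]{BNP}. For $u\in\RR^4$ we have
\begin{equation}\label{uL}
 u^\top\bL_t=\int_0^t\sqrt{Y_s}\,(\sigma_1u_1\,\dd W_s+\sigma_2u_3\,\dd\tW_s)
 +\frac1V\int_0^t(m-Y_s)\sqrt{Y_s}\,(p_u\,\dd W_s+q_u\,\dd B_s),
\end{equation}
where
\[
 p_u:=\sigma_1(mu_1+u_2)+\varrho\sigma_2(mu_3+u_4),\qquad q_u:=\sqrt{1-\varrho^2}\,\sigma_2(mu_3+u_4).
\]
With $s_u:=(p_u^2+q_u^2)^{1/2}$ we define
\begin{equation}\label{c}
 c(u):=\frac{\sigma_1s_u}{8a\,g(|p_u|/s_u)}\quad\text{if }s_u>0,\qquad c(u):=0\quad\text{if }s_u=0.
\end{equation}
The function $c$ is continuous, and its values at the unit coordinate vectors are those in \eqref{four}.

\section{Regeneration cycles and linearization of the LSE}\label{Cycles}

In this section $\sigma:=\sigma_1$. Let $\tau_0$ be the first time at which $Y=4m$. For $k\in\NN$, let
$\tau_k$ be the first time at which $Y=4m$ after the first visit to $5m$ following $\tau_{k-1}$. These
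times are finite by Theorem \ref{Erg} and continuity. By the strong Markov property, the pieces of $Y$ and
of the increments of $(W,B)$ on the \emph{cycles} $[\tau_{k-1},\tau_k]$, $k\in\NN$, are i.i.d. We write
$\PP_y$ when $Y_0=y$, and put $\PP_*:=\PP_{4m}$ and $\tau:=\tau_1$. Under $\PP_*$ the first cycle is $[0,\tau]$.

\begin{Lem}\label{Light}
Under $\PP_*$, the following variables have exponential moments:
\[
 \tau,\qquad\int_0^\tau Y_s\,\dd s,\qquad\max_{t\leq\tau}Y_t,\qquad
 \max_{t\leq\tau}\Bigl|\int_0^t\sqrt{Y_s}\,\dd W_s\Bigr|,\qquad
 \max_{t\leq\tau}\Bigl|\int_0^t\sqrt{Y_s}\,\dd B_s\Bigr|.
\]
\end{Lem}

\noindent{\bf Proof.}
Let $\tau'$ be the hitting time of $5m$. By the comparison theorem, $\PP_y(Y_1>5m)\geq\PP_0(Y_1>5m)$ for
all $y\geq0$, and this is positive because $Y_1$ is Gamma distributed under $\PP_0$. By the Markov property,
$\tau'$ has an exponential moment. Moreover, $Y\leq5m$ on $[0,\tau']$. With $\gamma:=b/\sigma^2$, the
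generator of $Y$ maps $\ee^{\gamma y}$ to $\gamma(a-by/2)\ee^{\gamma y}$, which is at most
$-\gamma by\,\ee^{\gamma y}/4$ for $y\geq4m$. Hence
$\exp\bigl(\gamma Y_t+\frac{\gamma b}4\int_{\tau'}^tY_s\,\dd s\bigr)$ is a positive supermartingale on
$[\tau',\tau]$. The maximal inequality gives exponential tails for $\max_{[\tau',\tau]}Y$ and for
$\int_{\tau'}^\tau Y_s\,\dd s\geq4m(\tau-\tau')$. The last two variables are handled by \eqref{expineq}
with $y=x$.
\proofend

In particular, with $\Delta_k:=\tau_k-\tau_{k-1}$ and $\mu:=\EE(\Delta_1)$, almost surely
\begin{equation}\label{basic}
 \tau_k/k\to\mu,\qquad\Delta_k=O(\log k),\qquad Y_T=O(\log T).
\end{equation}

The next proposition determines the constant in \eqref{main}. In part (i) the integral is measured from the
midpoint of its initial and final values. The midpoint depends linearly on the integral, and this is what
will allow one Wiener process to be optimal in all directions.

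\begin{Pro}\label{Tail}
Let $r\in[0,1]$, $\widehat W:=rW+\sqrt{1-r^2}B$, $\kappa:=(8b^2g(r)/\sigma^3)^{1/2}$, and
\[
 N_t:=\int_0^tY_s^{3/2}\,\dd\widehat W_s,\qquad K_t:=\int_0^tY_s^{1/2}\,\dd\widehat W_s.
\]

{\rm(i)} We have $\PP_*\bigl(\max_{t\leq\tau}|2N_t-N_\tau|>x\bigr)\leq\exp\bigl(-(\kappa+o(1))\sqrt x\bigr)$
as $x\to\infty$.

{\rm(ii)} For each $\kappa'>\kappa$ there are $t_*,c_*>0$ with the following property. For all large $x$,
with $\PP_*$-probability at least $\ee^{-\kappa'\sqrt x}$, the cycle $[0,\tau]$ contains an interval of
length $t_*$ over which the increment of $N$ is at least $x$ and that of $K$ is at least $c_*\sqrt x$.
\end{Pro}

\noindent{\bf Proof.}
For $0\leq w\leq w_*:=1/(1+r)$ put
\[
 D(w):=\sqrt{(1-rw)^2-w^2},\qquad P_\pm(w):=1-rw\pm D(w).
\]
Then $0\leq P_-\leq P_+\leq2$, $P_-(0)=0$, and
\begin{equation}\label{roots}
 P^2+2rwP+w^2-2P=(P-P_-(w))(P-P_+(w)),\qquad P\in\RR.
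\end{equation}

(i) By Lemma \ref{Light} we can fix $C_1$ so that the event
\[
 \mathcal E:=\Bigl\{\tau+\int_0^\tau Y_s\,\dd s+\max_{t\leq\tau}Y_t\leq C_1\sqrt x\Bigr\}
\]
has probability at least $1-\ee^{-\kappa\sqrt x}$ for large $x$. Cover $[0,C_1\sqrt x]$ by $O(x^{3/2})$
intervals of length $1/x$. On $\mathcal E$, the quadratic variation of $N_{\cdot\wedge\tau}$ over each of
them is at most $C_1^3\sqrt x$. By \eqref{expineq}, the probability that $\mathcal E$ occurs and
$N_{\cdot\wedge\tau}$ moves, in one of these intervals, by more than $x^{3/4}$ from its value at the left
endpoint is $O(x^{3/2}\ee^{-x/(2C_1^3)})$. For a fixed endpoint $s$, both of the variables
$\pm(2N_{s\wedge\tau}-N_\tau)$ have the form $\tN_\tau$, where $\tN_t:=\int_0^t\iota(v)\,\dd N_v$ with a
deterministic function $\iota$ taking the values $\pm1$. It is therefore enough to show that, uniformly in
$\iota$,
\begin{equation}\label{signed}
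 \PP_*\bigl(\mathcal E,\ \tN_\tau\geq x-2x^{3/4}\bigr)\leq\exp\bigl(-(\kappa+o(1))\sqrt x\bigr).
\end{equation}

Fix $w_0\in(0,w_*)$ and a smooth function $\chi:[0,w_0]\to[0,1]$ with $\chi(0)=0$, and put
\[
 P_1:=P_-+2\chi D,\qquad P_2:=P_-,\qquad A:=\frac{2b^2}{\sigma^3}\int_0^{w_0}\chi(w)D(w)\,\dd w.
\]
The functions $P_1,P_2$ are smooth on $[0,w_0]$, vanish at $0$, and lie between $P_-$ and $P_+$. By
\eqref{g}, we can make $4A$ arbitrarily close to $\kappa^2$.

We split the event in \eqref{signed} according to the value $h\in4m+\ZZ_+$ for which
$\max_{t\leq\tau}Y_t\in[h,h+1)$. Only $O(\sqrt x)$ values occur on $\mathcal E$. Given $h$, define for
$y\in[0,h+1]$ and $i=1,2$
\[
 \lambda:=\frac{bw_0}{\sigma(h+1)},\qquad w(y):=\frac{\sigma\lambda y}b,\qquad
 F_i(y):=\frac{b^2}{\sigma^3\lambda}\int_0^{w(y)}P_i(v)\,\dd v.
\]
Then $F_i'(y)=b\sigma^{-2}P_i(w(y))\in[0,2b/\sigma^2]$ and $(F_1-F_2)(h+1)=A/\lambda$. By It\^o's formula,
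the drift of $\exp(\lambda\tN_t+F_i(Y_t))$ divided by this process is, with $y=Y_t$ and $w=w(y)$,
\begin{align*}
 &(a-by)F_i'+\frac{\sigma^2y}2\bigl(F_i''+(F_i')^2\bigr)+\iota r\sigma\lambda y^2F_i'+\frac{\lambda^2y^3}2\\
 &\qquad=\frac{b^2y}{2\sigma^2}\bigl(P_i^2+2\iota rwP_i+w^2-2P_i\bigr)
   +\frac{ab}{\sigma^2}P_i+\frac b2wP_i'\;\leq\;C_2\lambda y.
\end{align*}
Indeed, the bracket is non-positive by \eqref{roots} and $\iota\leq1$, and the other two terms are $O(w)$.
The constant $C_2$ does not depend on $h$, $x$ or $\iota$. Let $\eta$ be the hitting time of $h$, and put
\[
 U_t:=\lambda\tN_t+(F_1-F_2)(Y_{t\wedge\eta})+F_2(Y_t)-C_2\lambda\int_0^tY_s\,\dd s.
\]
This process uses $F_1$ before $\eta$ and $F_2$ after $\eta$. Hence $\ee^U$, stopped at $\tau$ or when $Y$
hits $h+1$, is a positive supermartingale, and $U_0=F_1(4m)\leq8bm/\sigma^2$. On the part of the event in
\eqref{signed} that corresponds to $h$, with $x':=x-2x^{3/4}-C_1C_2\sqrt x$,
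\[
 U_\tau\geq\lambda x'+(F_1-F_2)(h)\geq\lambda x'+\frac A\lambda-\frac{2b}{\sigma^2}
 \geq2\sqrt{Ax'}-\frac{2b}{\sigma^2}.
\]
So this part has probability at most $C\exp(-2\sqrt{Ax'})$. Summing over $h$ and letting $4A$ approach
$\kappa^2$, we obtain \eqref{signed}.

(ii) Fix a small $\delta\in(0,w_*)$. Let $\varphi$ rise from $\delta$ to $w_*$ according to
$\varphi'=b\varphi D(\varphi)$ and then fall back to $\delta$ according to $\varphi'=-b\varphi D(\varphi)$.
This takes a finite time $t_*$, because $D^2$ has a simple zero at $w_*$. Let $P:=P_+(\varphi)$ on the way up
and $P:=P_-(\varphi)$ on the way down, and put
\[
 k_1:=\frac b\sigma\sqrt\varphi\,(P+r\varphi),\qquad k_2:=\frac b\sigma\sqrt{1-r^2}\,\varphi^{3/2}.
\]
Then $\varphi'=-b\varphi+\sigma\sqrt\varphi\,k_1$ and
$rk_1+\sqrt{1-r^2}k_2=b\sigma^{-1}\sqrt\varphi\,(rP+\varphi)$. By \eqref{roots},
$k_1^2+k_2^2=2b^2\sigma^{-2}\varphi P$. We substitute $w=\varphi(t)$ and use the identities
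$DD'=-r(1-rw)-w$ and $(1-rw)/D=D-wD'$. As $\delta\downarrow0$, this gives
\begin{align*}
 I&:=\frac12\int_0^{t_*}(k_1^2+k_2^2)\,\dd t=\frac{2b}{\sigma^2}\int_\delta^{w_*}(D-wD')\,\dd w
   \longrightarrow\frac{4b\,g(r)}{\sigma^2},\\
 I_N&:=\frac b\sigma\int_0^{t_*}\varphi^2(rP+\varphi)\,\dd t=-\frac2\sigma\int_\delta^{w_*}wD'\,\dd w
   \longrightarrow\frac{2g(r)}\sigma.
\end{align*}
Thus $I/\sqrt{I_N}\to\kappa$. Put also $I_K:=b\sigma^{-1}\int_0^{t_*}\varphi(rP+\varphi)\,\dd t>0$.

Let $z$ be large. The scale density of $Y$ is $y^{-2a/\sigma^2}\ee^{2by/\sigma^2}$, so the cycle reaches the
level $\delta z$ with probability at least $\ee^{-3b\delta z/\sigma^2}$. By the strong Markov property we may
continue under $\PP_{\delta z}$. Let $\PP'$ have density
$\exp\bigl(\sqrt z\int_0^{t_*}(k_1\,\dd W+k_2\,\dd B)-zI\bigr)$ with respect to $\PP_{\delta z}$. Under $\PP'$,
the processes $W':=W-\sqrt z\int_0^\cdot k_1\,\dd t$ and $B':=B-\sqrt z\int_0^\cdot k_2\,\dd t$ are independent
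standard Wiener processes on $[0,t_*]$, and $y:=Y/z$ solves
\[
 \dd y_t=\bigl(a/z-by_t+\sigma\sqrt{y_t}\,k_1(t)\bigr)\,\dd t+\sigma\sqrt{y_t/z}\,\dd W_t',\qquad y_0=\delta.
\]
The coefficients are Lipschitz on $[\delta/2,2]$. Stopping at the exit from this interval and using
Gronwall's lemma, we get $\max_{t\leq t_*}|y_t-\varphi(t)|\to0$ in $\PP'$-probability as $z\to\infty$. In the
same sense, $N_{t_*}/z^2\to I_N$, $K_{t_*}/z\to I_K$, and the logarithm of the density divided by $z$ tends
to $I$. Consequently, for large $z$,
\[
 \PP_{\delta z}\Bigl(\min_{t\leq t_*}Y_t>5m,\ N_{t_*}\geq(I_N-\delta)z^2,\ K_{t_*}\geq\tfrac12I_Kz\Bigr)
 \geq\tfrac12\ee^{-(I+\delta)z}.
\]
Now take $z:=\sqrt{x/(I_N-\delta)}$, with $\delta$ so small that
$I+\delta+3b\delta/\sigma^2<\kappa'\sqrt{I_N-\delta}$.
\proofend

For $k\in\NN$ and $u\in\RR^4$ put
\[
 \xi_k:=\bL_{\tau_k}-\bL_{\tau_{k-1}},\qquad
 R_k(u):=\max_{t\in[\tau_{k-1},\tau_k]}\bigl|u^\top\bigl(\bL_t-\bL_{\tau_{k-1}}-\tfrac12\xi_k\bigr)\bigr|,
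\]
and let $O_k(u)$ be the maximum minus the minimum of $u^\top\bL$ on $[\tau_{k-1},\tau_k]$.

\begin{Lem}\label{CycleL}
We have $\EE(\xi_1)=0$ and $\EE(\xi_1\xi_1^\top)=\mu\bSigma$. For each $u\in\RR^4$,
\begin{gather}
 \EE\exp\sqrt{R_1(u)/c'}<\infty\qquad\text{for all }c'>c(u),\label{upper}\\
 \limsup_{k\to\infty}\frac{O_k(u)}{(\log k)^2}\geq2c(u)\qquad\text{almost surely.}\label{lower}
\end{gather}
\end{Lem}

\noindent{\bf Proof.}
By Lemma \ref{Light}, $\langle\bL\rangle_\tau$ is $\PP_*$-integrable. So $\EE(\xi_1)=0$ and
$\EE(\xi_1\xi_1^\top)=\EE_*\langle\bL\rangle_\tau=\lim_k\langle\bL\rangle_{\tau_k}/k=\mu\bSigma$.
If $s_u=0$, then \eqref{upper} follows from \eqref{uL} and Lemma \ref{Light}, and \eqref{lower} is trivial.
Let $s_u>0$ and $r:=|p_u|/s_u$. After replacing $B$ by $-B$ if necessary, \eqref{uL} shows that $u^\top\bL$
equals $\pm(s_u/V)N$ plus a linear combination of $\int\sqrt Y\,\dd W$ and $\int\sqrt Y\,\dd B$. The
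oscillation of this combination over a cycle has an exponential moment, and
\[
 \frac{s_u}{2V\kappa^2}=\frac{\sigma s_u}{8a\,g(r)}=c(u).
\]
Proposition \ref{Tail}(i) now yields $\PP(R_1(u)>x)\leq\exp\bigl(-(1+o(1))\sqrt{x/c(u)}\bigr)$, which implies
\eqref{upper}. For \eqref{lower}, apply Proposition \ref{Tail}(ii) to the $k$-th cycle with
$x=(\log k)^2/\kappa'^2$, use the second Borel--Cantelli lemma, and let $\kappa'\downarrow\kappa$.
\proofend

\begin{Lem}\label{Lin}
Almost surely, as $T\to\infty$, we have $\bM_T=O(\sqrt{T\log\log T})$,
\[
 E_{j,T}=T\EE(Y_\infty^j)+O\bigl(\sqrt{T\log\log T}\bigr)\quad(j\in\NN),\qquad
 T(\htheta_T-\theta)=\bL_T+O(\log\log T).
\]
\end{Lem}

\noindent{\bf Proof.}
By Theorem \ref{Erg}, the integrals of $Y^{j-1/2}$ with respect to $W$ and $\tW$ have quadratic variation
$O(T)$. Being time-changed Wiener processes, they are $O(\sqrt{T\log\log T})$. It\^o's formula gives
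\[
 bE_{j,T}=\Bigl(a+\frac{(j-1)\sigma^2}2\Bigr)E_{j-1,T}-\frac{Y_T^j-Y_0^j}j+\sigma\int_0^TY_s^{j-1/2}\,\dd W_s.
\]
Since $b\EE(Y_\infty^j)=(a+(j-1)\sigma^2/2)\EE(Y_\infty^{j-1})$, the second claim follows from \eqref{basic} by
induction on $j$. Hence $T\bG_T^{-1}-\bG^{-1}=O(\sqrt{T^{-1}\log\log T})$, and \eqref{error} gives the third.
\proofend

\section{A coupling for compound Poisson processes}\label{Coupling}

The notation of this section is independent of \eqref{SDE}. For a given mesh $\ell$, we denote by
$\overline f$ the function that agrees with $f$ on $\ell\ZZ$ and is linear in between. First we show that
rare jumps, once they are spread over long intervals, can be absorbed into a Wiener process with an error
of order $\log n$ only.

\begin{Lem}\label{Absorb}
Fix $d\in\NN$, $\Lambda\geq1$ and $\delta\in(0,1/2)$. For each $n\in\NN$, let $\ell:=\lfloor n^\delta\rfloor$,
and let $U$ be a Wiener process in $\RR^d$ whose covariance matrix has its eigenvalues in $[1/\Lambda,\Lambda]$.
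Let $J$ be a compensated compound Poisson process, independent of $U$, whose L\'evy measure $\nu_n$ satisfies
$\int\|x\|^j\nu_n(\dd x)=O(n^{-2\delta})$ for every $j\in\ZZ_+$. Then there are Wiener processes $U'$ and $J'$,
independent of each other and having the covariance matrices of $U_1$ and $J_1$, such that
\[
 \PP\Bigl(\sup_{t\leq2n}\|U_t+\overline J_t-U_t'-J_t'\|>C\log n\Bigr)=O(1/n).
\]
\end{Lem}

\noindent{\bf Proof.}
After a linear transformation, $U$ is standard. Put $S:=U+J$, fix an integer $j_0\geq4/\delta$, and let $\phi$
be the standard normal density on $\RR^d$. All cumulants of $J_1$ tend to $0$, so the mixed moments of $S_1$
tend to those of $\phi$. The Gram matrix of the monomials of degree at most $j_0$ with respect to
$\phi(x)\mathbf1_{\{\|x\|\leq1\}}\dd x$ is invertible. Hence there is a polynomial $q_n$ of degree at most
$j_0$, with coefficients tending to $0$, such that
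\[
 \phi_n(x):=\phi(x)\bigl(1+q_n(x)\mathbf1_{\{\|x\|\leq1\}}\bigr)
\]
has the same mixed moments of orders $0,\ldots,j_0$ as $S_1$. For large $n$ we have $\phi/2\leq\phi_n\leq2\phi$,
so $\phi_n$ is a probability density. Let $S^*$ be a random walk with step density $\phi_n$.

We compare $S_\ell$ with $S_\ell^*$ by replacing the $\ell$ unit steps one at a time. Each step of $S$ has an
independent standard normal summand. Since $\phi_n\geq\phi/2$, each step of $S^*$ can be generated by tossing a
fair coin and drawing from $\phi$ or from $2\phi_n-\phi$. Condition on the coins. Outside an event of probability
$O(\ee^{-\ell/C})$, the sum $\Theta$ of the $\ell-1$ steps not being replaced has an independent normal
summand with covariance matrix $(\ell/4)\bI_d$. So, for Borel $f$ with $|f|\leq1$, the function
$x\mapsto\EE f(x+\Theta)$ is uniformly within $O(\ee^{-\ell/C})$ of a smooth function whose derivatives of order
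$j_0+1$ are bounded by $C\ell^{-(j_0+1)/2}$. By Taylor's formula and the equality of moments, one replacement
changes the expectation of $f$ by $O(\ell^{-(j_0+1)/2})$. We sum over the $\ell$ replacements in each of the
$\lceil2n/\ell\rceil$ independent blocks. It follows that the total variation distance between the laws of
$(S_{j\ell})_{j\leq\lceil2n/\ell\rceil}$ and $(S^*_{j\ell})_{j\leq\lceil2n/\ell\rceil}$ is
$O(n\ell^{-(j_0+1)/2})=O(1/n)$.

As $\phi_n\leq2\phi$, Theorem \ref{Zaitsev}(i) applies to $S^*$ with $\vartheta$ depending only on $d$. The
resulting Wiener process has the covariance matrix of $S_1$. We can write it as $U''+J'$, where $U''$ and $J'$
are independent Wiener processes with the covariance matrices of $U_1$ and $J_1$. Combining this with a maximal
coupling of the two sequences above, we obtain
\begin{equation}\label{grid}
 \PP\Bigl(\sup_{t\leq2n}\|\overline S_t-\overline{U''}_t-\overline{J'}_t\|>C\log n\Bigr)=O(1/n).
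\end{equation}
We realize $(U'',J')$ as a function of $\overline S$ and a new uniform variable. The Brownian bridges
$U-\overline U$ are independent of $(\overline U,J)$, and therefore of $(U'',J')$. Thus, with
$U':=\overline{U''}+U-\overline U$, the pair $(U',J')$ has the same law as $(U'',J')$. Finally,
\[
 U+\overline J-U'-J'=(\overline S-\overline{U''}-\overline{J'})+(\overline{J'}-J').
\]
The increments of $J'$ over time $\ell$ have variances $O(n^{-\delta})$. By \eqref{expineq},
\begin{equation}\label{Jsmall}
 \PP\bigl(\|J_t'-J_s'\|>1\text{ for some }s,t\leq3n\text{ with }|t-s|\leq\ell\bigr)=O(1/n).
\end{equation}
Together with \eqref{grid}, this proves the lemma.
\proofend

\begin{Pro}\label{Couple}
Let $(\zeta_k,(R_{k,i})_{i\in\NN})$, $k\in\NN$, be i.i.d., where $\zeta_k\in\RR^d$, the matrix
$\bGamma:=\EE(\zeta_1\zeta_1^\top)$ is invertible, and $\EE\exp(\gamma\sqrt{\|\zeta_1\|})<\infty$ for some
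$\gamma>0$. Let $v_i\in\RR^d$ and $c_i\geq0$, $i\in\NN$, be such that
\[
 R_{1,i}\geq\tfrac12|v_i^\top\zeta_1|,\qquad\EE\exp\sqrt{R_{1,i}/c'}<\infty\quad\text{for all }c'>c_i.
\]
Let $t_1<t_2<\cdots$ be the points of an independent Poisson process of rate $1$ on $(0,\infty)$, and put
$\Pi_t:=\sum_{t_k\leq t}\zeta_k-t\EE(\zeta_1)$. Then there is a Wiener process $Z$ with covariance matrix
$\bGamma$ such that the variables
\[
 D_{k,i}:=\bigl|v_i^\top\bigl(\Pi_{t_k-}+\tfrac12\zeta_k-Z_{t_k}\bigr)\bigr|+R_{k,i}
\]
satisfy $\limsup_{k\to\infty}D_{k,i}/(\log k)^2\leq c_i$ almost surely for all $i\in\NN$.
\end{Pro}

\noindent{\bf Proof.}
In Steps 1--3 we prove the following claim. There are constants $C_0,C_1,\ldots$ such that, for every
$\varepsilon\in(0,1)$ and all integers $n\geq n_0(\varepsilon)$, one can construct $Z$ on $[0,n]$ so that with
probability at least $1-1/\log n$
\begin{equation}\label{claim}
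 \begin{aligned}
  \|\Pi_n-Z_n\|&\leq C_0\varepsilon(\log n)^2,\\
  D_{k,i}&\leq c_i\bigl(\log(\sqrt n+t_k)\bigr)^2+C_i\varepsilon(\log n)^2
  \qquad\text{if }t_k\in(0,n],\ i\leq1/\varepsilon.
 \end{aligned}
\end{equation}
In these steps $n$ is large. The constants in $O(\cdot)$ may depend on $\varepsilon$, but those denoted by
$C$ do not. As an auxiliary device, we extend the marked Poisson process to the whole real line. Call a point
$t_k$ \emph{large} if $\|\zeta_k\|>\varepsilon^2(\log n)^2$, and \emph{small} otherwise. The two marked point
processes are independent. Accordingly, $\Pi=\Pi^\circ+J$, where $\Pi^\circ$ and $J$ are the compensated sums
over the small and the large points, both vanishing at time $0$.

\emph{Step 1: small points.} Put $\vartheta:=2\varepsilon\gamma^{-1}\log n$. For a small point,
$\|\zeta_k\|/\vartheta\leq\gamma\sqrt{\|\zeta_k\|}/2$. Let $\Xi$ be the sum of $\|\zeta_k\|$ over the small
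points in a unit interval. The function
$\lambda\mapsto\log\EE(\ee^{\lambda\Xi})=\EE(\ee^{\lambda\|\zeta_1\|}-1;\ t_1\text{ small})$ and its first three
derivatives at $1/\vartheta$ are thus bounded uniformly in $n$ and $\varepsilon$. Hence
$\EE((1+\Xi)^3\ee^{\Xi/\vartheta})\leq C$. The increments of $\Pi^\circ$ within that interval are bounded by
$\Xi+\EE\|\zeta_1\|$. Since $\vartheta\to\infty$ and the covariance matrix $\bGamma_n$ of $\Pi_1^\circ$ tends to
$\bGamma$, Theorem \ref{Zaitsev}(i) applies to $(\Pi^\circ_k)_{k\leq n}$. Between integer times we use
$\PP(\Xi>2\vartheta\log n)=O(n^{-2})$ and \eqref{expineq}. We obtain a Wiener process $Z^\circ$ with covariance
matrix $\bGamma_n$ such that
\begin{equation}\label{step1}
 \sup_{t\in[0,n]}\|\Pi_t^\circ-Z_t^\circ\|\leq C\varepsilon(\log n)^2\qquad\text{with probability }1-O(1/n).
\end{equation}
Write $Z^\circ=Z^{(1)}+Z^{(2)}$ with independent two-sided Wiener processes, each with covariance matrix
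$\bGamma_n/2$. These are constructed from the small points and new uniform variables, so they are independent
of the large points.

\emph{Step 2: large points.} A point is large with probability $O(n^{-\gamma\varepsilon})$. The variable
$\|\zeta_1\|$ has all moments, and $\exp\sqrt{R_{1,i}/(c_i+\varepsilon)}$ has a moment of some order greater
than $1$. By H\"older's inequality, there is $\delta=\delta(\varepsilon)\in(0,1/2)$ such that
\begin{equation}\label{rare}
 \EE\Bigl(\|\zeta_1\|^j+\exp\sqrt{R_{1,i}/(c_i+\varepsilon)}\,;\ t_1\text{ large}\Bigr)=O(n^{-2\delta})
\end{equation}
for every $j\in\ZZ_+$ and $i\leq1/\varepsilon$. Put
\[
 \ell:=\lfloor n^\delta\rfloor,\qquad H_t:=\tfrac12\bigl(\overline J_{t+\ell}+\overline J_{t-\ell}\bigr).
\]
Apply Lemma \ref{Absorb} in dimension $2d$ to the increments after time $-\ell$ of the processes
\[
 \bigl(U^{(1)}_t,U^{(2)}_t\bigr):=\bigl(Z^{(1)}_{t-\ell},Z^{(2)}_{t+\ell}\bigr)\qquad\text{and}\qquad
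 \bigl(\tfrac12J_t,\tfrac12J_t\bigr).
\]
Denote the resulting processes, indexed by $t\geq-\ell$, by $(U'^{(1)},U'^{(2)})$ and $(J'^{(1)},J'^{(2)})$. Define
\[
 \widetilde Z_t:=U'^{(1)}_{t+\ell}+U'^{(2)}_{t-\ell}+J'^{(1)}_t+J'^{(2)}_t,\qquad
 Z_t:=\widetilde Z_t-\widetilde Z_0,\qquad t\geq0.
\]
Then $Z$ is a Wiener process with covariance matrix $\bGamma_n/2+\bGamma_n/2+(\bGamma-\bGamma_n)=\bGamma$.
On the other hand,
\[
 Z_t^\circ+H_t=\bigl(U^{(1)}+\tfrac12\overline J\bigr)_{t+\ell}+\bigl(U^{(2)}+\tfrac12\overline J\bigr)_{t-\ell}.
\]
Lemma \ref{Absorb} and \eqref{Jsmall} therefore give
\begin{equation}\label{step2}
 \sup_{t\in[0,n]}\|Z_t^\circ+H_t-H_0-Z_t\|\leq\varepsilon(\log n)^2\qquad\text{with probability }1-O(1/n).
\end{equation}

\emph{Step 3: the error of smoothing.} Let $\chi_j$ be equal to $0$ before the cell of the grid $\ell\ZZ$ that
contains $t_j$, equal to $1$ after it, and linear on it. The compensators of $J$ and $H$ cancel, so
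\[
 J_{t-}-H_t=\sum_{t_j\text{ large}}\omega_j(t)\zeta_j,\qquad
 \omega_j(t):=\mathbf1_{\{t_j<t\}}-\tfrac12\bigl(\chi_j(t+\ell)+\chi_j(t-\ell)\bigr).
\]
We have $\chi_j(t-\ell)=0$ for $t\leq t_j$, and $\chi_j(t+\ell)=1$ for $t\geq t_j$. Hence $|\omega_j|\leq1/2$
and $\omega_j(t_j)=-1/2$. Also, $\omega_j(t)=0$ if $|t-t_j|\geq2\ell$.

With probability $1-O(n^{-\delta})$ there is no large point within distance $2\ell$ of $0$ or $n$, and then
$H_0=0$ and $H_n=J_n$. Suppose that this holds together with \eqref{step1} and \eqref{step2}. Then the first
line of \eqref{claim} holds. Moreover, for $t_k\in(0,n]$,
\[
 \Bigl\|\Pi_{t_k-}+\tfrac12\zeta_k-Z_{t_k}-\sum_{j\neq k,\ t_j\text{ large}}\omega_j(t_k)\zeta_j\Bigr\|
 \leq C\varepsilon(\log n)^2,
\]
because $\zeta_k/2$ either cancels against $\omega_k(t_k)\zeta_k$ or has norm at most $\varepsilon^2(\log n)^2$.
It follows that
\[
 D_{k,i}\leq\Omega_{k,i}+C\|v_i\|\varepsilon(\log n)^2,\qquad
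 \Omega_{k,i}:=R_{k,i}+\sum_{\substack{j\neq k,\ t_j\text{ large}\\|t_j-t_k|\leq2\ell}}R_{j,i}.
\]
Fix $i\leq1/\varepsilon$ and count the points $t_k\in(0,n]$ for which
$\sqrt{\Omega_{k,i}/(c_i+\varepsilon)}>(1+\varepsilon)\log(\sqrt n+t_k)$. We use Mecke's formula
\cite[Theorem 4.1]{LasPen}, Markov's inequality, the subadditivity of the square root, the exponential formula
for Poisson sums, and \eqref{rare}. They show that the expected number of such points is at most
\[
 \EE\Bigl(\exp\sqrt{R_{1,i}/(c_i+\varepsilon)}\Bigr)\,\exp\bigl(4\ell\,O(n^{-2\delta})\bigr)
 \int_0^n(\sqrt n+t)^{-1-\varepsilon}\,\dd t=O(n^{-\varepsilon/2}).
\]
If there is no such point, the second line of \eqref{claim} holds, since
$(c_i+\varepsilon)(1+\varepsilon)^2\leq c_i+(3c_i+4)\varepsilon$. All exceptional probabilities are bounded by
negative powers of $n$, so the claim is proved.

\emph{Step 4: concatenation.} Let $n_j:=2^{2^j}$. Choose $\varepsilon_j\downarrow0$ so slowly that
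$n_j\geq n_0(\varepsilon_j)$ for all large $j$. Cut $(0,\infty)$ into consecutive intervals of lengths
$n_1,n_2,\ldots$. On the $j$-th interval, realize the coupling of the claim for $(\varepsilon_j,n_j)$, taking the
increments of $Z$ to be a function of the marked points in that interval and of a new uniform variable. For the
finitely many remaining $j$, use independent Wiener increments. The pieces are independent, so $Z$ is a Wiener
process. As $\sum_j1/\log n_j<\infty$, almost surely \eqref{claim} holds for the increments on all but finitely
many intervals. For $j\geq2$ the left endpoint of the $j$-th interval is at least $n_{j-1}=\sqrt{n_j}$. Hence,
for $t_k$ in this interval and $j$ large,
\[
 D_{k,i}\leq c_i(\log t_k)^2+C_i\varepsilon_j(\log n_j)^2+C_0\|v_i\|\sum_{l<j}\varepsilon_l(\log n_l)^2+O(1).
\]
Here $(\log n_l)^2$ is proportional to $4^l$, and $\log n_j\leq2\log t_k$. So the right-hand side is
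$(c_i+o(1))(\log t_k)^2$. Since $t_k/k\to1$, the proof is complete.
\proofend

\section{Optimal strong approximation of the LSE}\label{Main}

We can now prove the main result. Note that $c(u)=0$ only on the plane $mu_1+u_2=mu_3+u_4=0$. Part (iii)
gives the optimal order on this plane; we do not determine the best constant at that order.

\begin{Thm}\label{Thm_main}
Let $a,b,\sigma_1,\sigma_2>0$, $\alpha,\beta\in\RR$, $\varrho\in(-1,1)$ and $\PP(Y_0>0)=1$. Let $\bSigma$ and
$c$ be given by \eqref{CLT} and \eqref{c}.

{\rm(i)} On an extension of the probability space there is a Wiener process $\cW$ in $\RR^4$ with covariance
matrix $\bSigma$ such that, almost surely,
\[
 \limsup_{T\to\infty}\frac{\bigl|u^\top\bigl(T(\htheta_T-\theta)-\cW_T\bigr)\bigr|}{(\log T)^2}=c(u)
 \qquad\text{for all }u\in\RR^4.
\]

{\rm(ii)} For every $u\in\RR^4$ and every real Wiener process $\cW'$, with any variance and on any extension of
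the probability space,
\[
 \limsup_{T\to\infty}\frac{|Tu^\top(\htheta_T-\theta)-\cW'_T|}{(\log T)^2}\geq c(u)\qquad\text{almost surely.}
\]

{\rm(iii)} If $u\neq0$ and $c(u)=0$, then
\[
 \limsup_{T\to\infty}\frac{|Tu^\top(\htheta_T-\theta)-\cW'_T|}{\log T}
\]
is almost surely positive for every real Wiener process $\cW'$, and almost surely finite for a suitable one with
variance $u^\top\bSigma u$.
\end{Thm}

\noindent{\bf Proof.}
By Lemma \ref{Lin} we may replace $T(\htheta_T-\theta)$ by $\bL_T$. By \eqref{basic}, $\log t/\log k\to1$
uniformly for $t\in[\tau_{k-1},\tau_k]$.

(ii) By \eqref{modulus} and \eqref{basic}, the oscillation of $\cW'$ on the $k$-th cycle is $O(\log k)$. So the
maximum of $|u^\top\bL-\cW'|$ on this cycle is at least $O_k(u)/2-O(\log k)$, and \eqref{lower} gives the
assertion.

(i) Put $\zeta_k:=(\xi_k,\Delta_k)\in\RR^5$, so that $\EE(\zeta_1)=(0,\mu)$. The matrix
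$\bGamma=\EE(\zeta_1\zeta_1^\top)$ is invertible. Indeed, if $u^\top\xi_1+x\Delta_1=0$ almost surely, then taking
expectations gives $x=0$, and then $u^\top\bSigma u=0$ gives $u=0$. As the triples $(v_i,R_{k,i},c_i)$ we take
\[
 \bigl((u,0),\,R_k(u),\,c(u)\bigr),\quad u\in\QQ^4,\qquad\text{and}\qquad\bigl((0,1),\,\Delta_k,\,0\bigr).
\]
We have $R_k(u)\geq|u^\top\xi_k|/2$, and the moment conditions of Proposition \ref{Couple} follow from
\eqref{upper} and Lemma \ref{Light}. Write the resulting Wiener process as $Z=(Z^\xi,Z^\Delta)$. Since
$\Pi_{t_k-}=(\bL_{\tau_{k-1}}-\bL_{\tau_0},\ \tau_{k-1}-\tau_0-\mu t_k)$, we get, almost surely and uniformly for
$t\in[\tau_{k-1},\tau_k]$,
\begin{gather}
 |u^\top(\bL_t-Z^\xi_{t_k})|\leq(c(u)+o(1))(\log k)^2,\qquad u\in\QQ^4,\label{space}\\
 t=\mu t_k+Z^\Delta_{t_k}+o\bigl((\log k)^2\bigr).\label{time}
\end{gather}

It remains to pass from the Poisson clock to the time of the model. Let $(\cW,\cV)$ be a Wiener process in
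$\RR^4\times\RR$ with covariance matrix $\bGamma/\mu$. By Lemma \ref{CycleL}, $\cW$ has covariance matrix
$\bSigma$. Put
\[
 \eta_j:=\inf\{t\geq0:t-\cV_t=\mu j\},\qquad j\in\ZZ_+.
\]
The passage time $\eta_1$ has mean $\mu$ and an exponential moment. By the strong Markov property and Wald's
identities, $(\cW_{\eta_j},\cV_{\eta_j})_{j\in\ZZ_+}$ is a random walk whose steps are centered with covariance
matrix $\bGamma$. By \eqref{expineq}, the steps have an exponential moment, so Theorem \ref{Zaitsev} applies with
some $\vartheta$. By its part (ii) and the transfer theorem, we can realize $(\cW,\cV)$ on our probability space
so that
\[
 (\cW_{\eta_j},\cV_{\eta_j})=Z_j+O(\log j)\qquad\text{almost surely.}
\]
Let $t\in[\tau_{k-1},\tau_k]$ and $j:=\lfloor t_k\rfloor$. By \eqref{modulus}, $Z_j-Z_{t_k}=O(\sqrt{\log k})$.
Hence \eqref{time} yields $\eta_j=\mu j+\cV_{\eta_j}=t+o((\log k)^2)$. Using \eqref{modulus} again,
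\[
 \cW_t=\cW_{\eta_j}+O\bigl((\log k)^{3/2}\bigr)=Z^\xi_{t_k}+O\bigl((\log k)^{3/2}\bigr).
\]
Together with \eqref{space} and part (ii), this proves the assertion for all $u\in\QQ^4$ on one event of
probability $1$. On this event the upper limit is a finite seminorm in $u$, hence continuous. As $c$ is
continuous too, the equality holds for all $u\in\RR^4$.

(iii) Here $(u_1,u_3)\neq(0,0)$. By \eqref{uL}, after replacing $B$ by $-B$ if necessary, $u^\top\bL$ is a
non-zero multiple of the process $K$ of Proposition \ref{Tail} for some $r\in[0,1]$. By Lemmas \ref{Light} and
\ref{CycleL}, Theorem \ref{BS} applies to $u^\top(\bL_{\tau_0+t}-\bL_{\tau_0})$. The time shift by $\tau_0$ costs
$O(\sqrt{\log T})$ by \eqref{modulus}, so the upper limit is finite for the resulting Wiener process. Next, use
Proposition \ref{Tail}(ii) with $x=(\log k)^2/\kappa'^2$ and the second Borel--Cantelli lemma. For infinitely many
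$k$, the $k$-th cycle contains an interval of length $t_*$ over which the increment of $K$ is at least
$(c_*/\kappa')\log k$. The increment of any Wiener process over this interval is $O(\sqrt{\log k})$. So the upper
limit is positive.
\proofend

The next corollary contains Theorems 4.1 and 4.2 of \cite{BNP}. The random scaling used there is
\[
 \bA_T:=E_{1,T}^{-1/2}\,\bI_2\otimes
 \begin{bmatrix}(TE_{2,T}-E_{1,T}^2)(E_{1,T}E_{3,T}-E_{2,T}^2)^{-1/2}&0\\-T&E_{1,T}\end{bmatrix}.
\]
As computed in the proof of \cite[Theorem 4.2]{BNP}, almost surely
\[
 T^{-1/2}\bA_T\to\bA:=m^{-1/2}\,\bI_2\otimes\begin{bmatrix}\sigma_1(2a+\sigma_1^2)^{-1/2}&0\\-1&m\end{bmatrix},
 \qquad\text{and}\qquad\bA\bSigma\bA^\top=\bS\otimes\bI_2.
\]

\begin{Cor}\label{Cor_main}
Under the assumptions of Theorem \ref{Thm_main} the following hold.

{\rm(i)} Almost surely, $\sqrt{T/(2\log\log T)}\,(\htheta_T-\theta)$ stays bounded as $T\to\infty$, and its set
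of limit points is the ellipsoid $\{x\in\RR^4:x^\top\bSigma^{-1}x\leq1\}$.

{\rm(ii)} As $T\to\infty$, the process $(\sqrt T(\htheta_{sT}-\theta))_{s\geq1}$ converges in distribution to
$(\cW_s/s)_{s\geq1}$ with respect to the supremum norm on $[1,\infty)$. In particular, \eqref{CLT} holds.

{\rm(iii)} The Wiener process $\bA\cW$ has covariance matrix $\bS\otimes\bI_2$, and almost surely
\[
 \limsup_{T\to\infty}\frac{\bigl|u^\top\bigl(\sqrt T\bA_T(\htheta_T-\theta)-\bA\cW_T\bigr)\bigr|}{(\log T)^2}
 =c(\bA^\top u)\qquad\text{for all }u\in\RR^4.
\]
No Wiener process gives a smaller value. In particular,
$\bA_T(\htheta_T-\theta)\distr\mathcal N_4(0,\bS\otimes\bI_2)$.
\end{Cor}

\noindent{\bf Proof.}
Part (i) follows from Theorem \ref{Thm_main}(i) and the law of the iterated logarithm for $\cW$. Part (ii) follows
by Brownian scaling, since almost surely
\[
 \sup_{t\geq T}\sqrt T\,\|\htheta_t-\theta-\cW_t/t\|=O\bigl(T^{-1/2}(\log T)^2\bigr).
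\]
For (iii), note that $T^{-1/2}\bA_T$ is a function of $(E_{j,T}/T)_{j\leq3}$ which is smooth near the limit of
this vector. By Lemma \ref{Lin}, $T^{-1/2}\bA_T=\bA+O(\sqrt{T^{-1}\log\log T})$. Hence
$\sqrt T\bA_T(\htheta_T-\theta)=\bA\,T(\htheta_T-\theta)+O(\log\log T)$, and Theorem \ref{Thm_main} applies.
\proofend

For the CIR process alone, the constants take a simple form.

\begin{Cor}
Let $a,b,\sigma_1>0$ and $\PP(Y_0>0)=1$. There is a Wiener process $(\cW^{(1)},\cW^{(2)})$, whose covariance
matrix is the upper left $2\times2$ block of $\bSigma$, such that almost surely, for all $u_1,u_2\in\RR$,
\[
 \limsup_{T\to\infty}
 \frac{\bigl|u_1\bigl(T(\widehat a_T-a)-\cW^{(1)}_T\bigr)+u_2\bigl(T(\widehat b_T-b)-\cW^{(2)}_T\bigr)\bigr|}{(\log T)^2}
 =\frac{3\sigma_1^2}8\Bigl|\frac{u_1}b+\frac{u_2}a\Bigr|.
\]
No Wiener process gives a smaller value.
\end{Cor}

\noindent{\bf Proof.}
Take $u_3=u_4=0$ in Theorem \ref{Thm_main}. Then $q_u=0$, and $g(1)=1/3$.
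\proofend

\section{A numerical illustration}\label{Num}

The simulations in \cite[Section 5]{BNP} use $a=0.4$, $b=0.3$, $\sigma_1=0.4$, $\sigma_2=0.3$ and $\varrho=0.2$.
For these values $g(0.2)\approx0.6238$. Table \ref{Tab} lists the asymptotic variances and the optimal constants,
neither of which depends on $\alpha$ or $\beta$. The entries are evaluations of \eqref{CLT} and \eqref{four}; no
simulation is involved.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
Parameter&$a$&$b$&$\alpha$&$\beta$\\ \hline
Asymptotic variance&1.28&0.84&0.72&0.4725\\ \hline
Optimal constant in \eqref{main}&0.2&0.15&0.0802&0.0601\\ \hline
\end{tabular}
\caption{Variances and optimal constants for the four coordinates of the LSE.}\label{Tab}
\end{table}

\end{document}
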